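\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\se}{\widehat{\mathrm{se}}_n}
\DeclareMathOperator{\av}{av}
\allowdisplaybreaks

\begin{document}

\title{\bf Donsker Theorems and Efficient Inference for Integrated Volatility Functionals with an Unknown L\'evy Driver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a distribution theory for integrated volatility functionals when the price is driven by a L\'evy process of unknown law and is observed $n$ times on a fixed interval. The drift and the log volatility are It\^o semimartingales with arbitrary leverage. The test functions are smooth and may depend on observed state variables. Since the level of volatility is not identified, volatility is measured relative to its geometric mean. We prove two Donsker theorems. First, a single studentized estimator is asymptotically mixed normal for every driver whose L\'evy measure satisfies $\int_{|z|<1/2}\nu(dz)/\log^2|z|=\infty$, and hence for every driver with a positive Blumenthal--Getoor index. No scaling property is needed, but the rate may be slow. Second, if the driver is pure-jump with two-sided, regularly varying small jumps of index in $(1,2)$, a jackknifed local likelihood estimator converges at rate $\sqrt n$. This holds however slowly the driver approaches its stable limit, and with any consistent estimator of the stable parameters. The asymptotic variance equals the efficiency bound of the model in which the driver is exactly stable and known. The results provide inference for occupational moments, correlations and smooth $M$-estimators. Indicator test functions are not covered.
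\end{abstract}

\section{Introduction}

Many measures of financial risk are time averages of a function of the latent spot volatility $\sigma$, that is, integrated volatility functionals
\begin{equation}\label{eq:ivf}
\int_0^1 g(\sigma_t)\,dt .
\end{equation}
For prices driven by a Brownian motion and for smooth $g$, inference on \eqref{eq:ivf} is well understood. There are $\sqrt n$-consistent estimators (Jacod and Rosenbaum 2013; Li, Liu and Xiu 2019), matching efficiency bounds (Cl\'ement, Delattre and Gloter 2013; Renault, Sarisoy and Werker 2017), and a theory of estimation from integrated moment conditions (Li and Xiu 2016).

Much less is available when the driver is a jump process. Chen, Li, Xie and Yan (2026) prove Glivenko--Cantelli theorems for \eqref{eq:ivf} when the driver is symmetric stable with a known index $\beta\in(1,2)$, and they leave the distribution theory open. Existing central limit theorems concern spot volatility (Yan, Chen and Li 2026), parametric coefficients (Masuda 2019; Cl\'ement and Gloter 2020; Kulyk and Masuda 2026), or special functionals such as power variations and Laplace transforms (Todorov and Tauchen 2011, 2012; Todorov 2015). All of them use a stable approximation of the driver. In the results for integrated functionals, the approximation error must vanish at a polynomial rate, because it enters the estimator as a bias. An empirical researcher knows neither the index nor the quality of this approximation.

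This paper supplies a distribution theory that does not require such knowledge. When the driver $Z$ is unknown, $(\sigma,Z)$ and $(a\sigma,Z/a)$ generate the same prices for every $a>0$. We therefore study functionals of $\sigma$ divided by its geometric mean. These include, for instance, the coefficient of variation of volatility and its correlation with the price. Throughout, the log volatility is an It\^o semimartingale and the test functions are smooth.

Our first result (Theorem~\ref{th:general}) is a studentized Donsker theorem for every driver with
\begin{equation}\label{eq:test}
\int_{|z|<1/2}\frac{\nu(dz)}{\log^2|z|}=\infty ,
\end{equation}
where $\nu$ is the L\'evy measure. The estimator, its block size and its standard error are the same functions of the data for all these drivers. The driver may be asymmetric, may have atoms in its L\'evy measure, and need not have any scaling limit. The rate of convergence is unknown to the user, but the standard error picks it up.

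Our second result (Theorems~\ref{th:stable} and~\ref{th:bound}) is that ignorance of the driver has no first-order cost in the locally stable case with $\beta\in(1,2)$. A second estimator converges at rate $\sqrt n$ under regular variation alone. Its variance is the smallest that could be achieved if the driver were known to be exactly stable with known parameters. In that known-driver model we also obtain an efficient Donsker theorem for \eqref{eq:ivf} itself, without normalization (Corollary~\ref{cor:known}). For smooth test functions and semimartingale volatility, this answers the question of Chen et al.\ (2026). It also shows that none of their power indices $p$ is efficient.

Both results come from one observation. If the log volatility is estimated on every block by the same scale-equivariant equation, then the unknown law of the driver shifts all block estimates by the \emph{same} amount. The shift may be random and need not converge, but centering removes it exactly. The remaining work is to control the nonlinearity bias and the dependence between volatility and the driver, without any expansion of the driver's law.

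Several ingredients are borrowed. Barndorff-Nielsen, Pakkanen and Schmiegel (2014) introduced relative volatility to remove an unknown scaling factor from power variations of Brownian semistationary processes, and Todorov (2015) uses self-normalization for a related purpose. The bias correction is the two-scale jackknife of Li, Liu and Xiu (2019). Scale estimating equations for L\'evy increments are studied by A\"it-Sahalia and Jacod (2007). That a two-sample scale problem can be as easy with an unknown error law as with a known one goes back to Stein (1956).

Section~\ref{sec:spot} presents the model and the block estimators. Section~\ref{sec:main} contains the main results, and Section~\ref{sec:end} discusses their limits. The proofs are in the Appendix.

\section{Spot volatility estimation with an unknown driver}\label{sec:spot}

All limits are for $n\to\infty$. We write $|\cdot|$ for the Euclidean norm and $\av_B$ for the average over indices $i\in B$. Stable convergence in law is denoted by $\xrightarrow{st}$. In spaces of bounded functions it is understood with outer expectations, as in van der Vaart and Wellner (1996).

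\subsection{The settings}

On a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\le1},\mathbb P)$ with $\mathcal F=\mathcal F_1$, let
\[
X_t=X_0+\int_0^t b_s\,ds+\int_0^t\sigma_{s-}\,dZ_s ,
\]
where $Z$ is an $(\mathcal F_t)$-L\'evy process with Gaussian variance $c\ge0$ and L\'evy measure $\nu$. Put $\theta_t\equiv\log\sigma_t$ and $\bar\theta\equiv\int_0^1\theta_t\,dt$. We observe $X$ and an $\R^d$-valued state process $S$ at the times $t_i\equiv i/n$, and write $\Delta_iX\equiv X_{t_i}-X_{t_{i-1}}$. The state may contain time and the price itself, and $d=0$ is allowed.

\begin{assumption}\label{as:ito}
With probability arbitrarily close to one, $(\theta,S,b)$ coincides on $[0,1]$ with a bounded adapted process $\Xi_t=\Xi_0+\int_0^t\tilde b_s\,ds+U_t$. Here $\tilde b$ is bounded, and $U$ is a square-integrable martingale whose predictable quadratic variation has a bounded density in $t$.
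\end{assumption}

By localization, this holds for It\^o semimartingales under the usual local boundedness condition (Jacod and Protter 2012, Section~4.4.1). Volatility may jump, and its dependence on $Z$ is unrestricted. We use one of the following two conditions on the driver.

\begin{assumption}\label{as:general}
The measure $\nu$ satisfies \eqref{eq:test}.
\end{assumption}

\begin{assumption}\label{as:stable}
We have $c=0$. As $r\downarrow0$, the tail $\bar\nu(r)\equiv\nu(\{|z|>r\})$ is regularly varying with index $-\beta$ for some $\beta\in(1,2)$, and $\nu((r,\infty))/\bar\nu(r)\to\varrho\in(0,1)$.
\end{assumption}

Assumption~\ref{as:general} holds whenever $\int_{|z|<1}|z|^p\nu(dz)=\infty$ for some $p>0$. It covers stable and tempered stable drivers of any positive index and the normal inverse Gaussian process, with or without an added Brownian motion. Assumption~\ref{as:stable} places no restriction on the speed of either convergence in it.

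\subsection{Two block estimators and a uniform approximation result}

Given an integer $k$, split the first $2kJ$ returns into $J\equiv\lfloor n/(2k)\rfloor$ consecutive blocks $B_j$ of size $2k$. Let $B_j'$ and $B_j''$ be the two halves of $B_j$. On each of these $3J$ blocks $B$ we compute an estimate $\hat\theta_B$, using one of two designs.

\medskip\noindent\textbf{Design G (general drivers).} For $\xi>0$ let
\[
F(\xi)\equiv\frac1{\log(e+1/\xi)}=\int_0^\infty\Big(\frac{\xi}{1+e\xi}\Big)^p dp .
\]
Thus $F$ integrates over all power indices instead of selecting one. Define
\[
\phi(y)\equiv F(n^{-1/2}+y^2)-F(n^{-1/2}),\qquad \psi(y)\equiv y\phi'(y),
\]
and put $\widehat I\equiv\sum_{i\le n}\psi(\Delta_iX)$ and $\widehat V\equiv\sum_{i\le n}\phi(\Delta_iX)^2$. Let $k$ be the smallest power of two that is at least $n\widehat V^{2/5}/\widehat I$. The estimate $\hat\theta_B$ is the solution $v$ of the monotone equation
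\begin{equation}\label{eq:G}
\av_B\,\phi(e^{-v}\Delta_iX)=\frac1n\sum_{i=1}^n\phi(\Delta_iX).
\end{equation}

\noindent\textbf{Design S (locally stable drivers).} For $\tau=(\beta,\varrho)$, let $f_\tau$ be the density of the zero-mean stable law with L\'evy measure
\begin{equation}\label{eq:levy}
\beta\big(\varrho\mathbf 1_{\{z>0\}}+(1-\varrho)\mathbf 1_{\{z<0\}}\big)|z|^{-1-\beta}dz .
\end{equation}
Its location and log-scale scores, its information matrix and the resulting variance factor are
\[
\Psi_\tau(y)\equiv-\Big(\frac{f_\tau'(y)}{f_\tau(y)},\ 1+\frac{yf_\tau'(y)}{f_\tau(y)}\Big)^{\!\top},\qquad
\mathcal I_\tau\equiv\int\Psi_\tau\Psi_\tau^\top f_\tau,\qquad
\varsigma_\tau^2\equiv(\mathcal I_\tau^{-1})_{22}.
\]
Let $\hat\tau$ be \emph{any} consistent estimator of $\tau$, and set $k\equiv\lceil n^{2/5}\rceil$ and $\widehat V\equiv n$. With $q(y)\equiv y^2/(1+y^2)$, let the pilot $\tilde\theta_B$ solve $\av_B\,q(e^{-v}\Delta_iX)=\int qf_{\hat\tau}$. Then $\hat\theta_B$ is the second coordinate of the solution $(\ell,v)$ of
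\begin{equation}\label{eq:S}
\av_B\,\Psi_{\hat\tau}(\ell+e^{-v}\Delta_iX)=0
\end{equation}
that is nearest to $(0,\tilde\theta_B)$. One consistent choice of $\hat\tau$ solves
\begin{equation}\label{eq:tau}
\frac{\sum_{i\le n/2}|\Delta_{2i-1}X+\Delta_{2i}X|}{\sum_{i\le n}|\Delta_iX|}=2^{1/\beta-1},\qquad
\frac1n\sum_{i\le n}\mathbf 1_{\{\Delta_iX>0\}}=\int_0^\infty f_\tau .
\end{equation}

In both designs, undefined quantities are given arbitrary values and ties are broken by a fixed rule. Finally, every $\hat\theta_B$ is projected onto the interval of radius $\log\log(3+\widehat V)$ around the median of $\hat\theta_{B_1},\dots,\hat\theta_{B_J}$.

\begin{theorem}\label{th:spot}
Suppose that Assumption~\ref{as:ito} holds. Use Design G under Assumption~\ref{as:general}, or Design S under Assumption~\ref{as:stable}. There are random variables $\hat\kappa_n$ such that, for every $\delta>0$, the number of blocks $B$ with
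\[
\max_{i\in B}|\hat\theta_B-\hat\kappa_n-\theta_{t_{i-1}}|>\delta
\]
is $O_p(1)$.
\end{theorem}

The variable $\hat\kappa_n$ is the common shift mentioned in the introduction. Some exceptional blocks are unavoidable, since volatility may jump.

\section{Uniform inference for integrated volatility functionals}\label{sec:main}

Fix any $C_0>0$. Let $\mathcal G$ be the class of functions $g(v,s)$ on $\R\times\R^d$ whose partial derivatives of orders $0,\dots,d+4$ are continuous and bounded in absolute value by $\exp\{C_0(1+|v|+|s|)\}$. Since $v$ stands for log volatility, this allows powers of volatility. The target is the occupation measure
\[
\F g\equiv\int_0^1g(\theta_t-\bar\theta,S_t)\,dt,\qquad g\in\mathcal G .
\]
With $S_B\equiv\av_B S_{t_{i-1}}$, define the jackknifed measure
\[
\widetilde\F_ng\equiv\frac1J\sum_{j=1}^J\Big\{2g(\hat\theta_{B_j},S_{B_j})-\tfrac12g(\hat\theta_{B_j'},S_{B_j'})-\tfrac12g(\hat\theta_{B_j''},S_{B_j''})\Big\}.
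\]
Let $\hat m_n$ be its value at $g(v,s)=v$. Our estimator is
\[
\widehat\F_ng\equiv\widetilde\F_n\,g(\cdot-\hat m_n,\cdot).
\]
The limit process is the same in both designs. With a Brownian motion $W'$ independent of $\mathcal F$, it is
\[
\mathbb Gg\equiv\int_0^1\dot g_t\,dW'_t,\qquad \dot g_t\equiv\partial_vg(\theta_t-\bar\theta,S_t)-\F\,\partial_vg .
\]
Given $\mathcal F$, this is a centered Gaussian process, and the variance of $\mathbb Gg$ is the occupational variance of $\partial_vg$.

\subsection{A Donsker theorem for general drivers}

In Design G, define the standard error
\[
\se\equiv\frac{\big\{\sum_{j\le J}\sum_{i\in B_j}\phi(e^{-\hat\theta_{B_j}}\Delta_iX)^2\big\}^{1/2}}{\sum_{j\le J}\sum_{i\in B_j}\psi(e^{-\hat\theta_{B_j}}\Delta_iX)} .
\]

\begin{theorem}\label{th:general}
Suppose that Assumptions~\ref{as:ito} and~\ref{as:general} hold, and use Design G. Then $\se\to0$ in probability, and
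\[
\se^{-1}\big(\widehat\F_n-\F\big)\xrightarrow{st}\mathbb G\quad\text{in }\ell^\infty(\mathcal G).
\]
\end{theorem}

The limit does not involve the law of $Z$, although that law determines $\se$. The reciprocal logarithm is used because it satisfies $\phi(y)^2\le\psi(y)/2+ey^2$. The variance of the estimating equation is then dominated by its slope, whatever the L\'evy measure.

Some condition on the small jumps is needed. For a gamma driver, different volatility paths give equivalent laws (Tsilevich, Vershik and Yor 2001; von Renesse, Yor and Zambotti 2008). The exponent $2$ in \eqref{eq:test} cannot be lowered either. Take $\nu(dz)=|z|^{-1}\log^{\gamma-1}(1/|z|)\,dz$ on $|z|<1/e$, so that \eqref{eq:test} holds exactly when $\gamma\ge2$, and let $X$ be the sum of its jumps. In the coordinate $y=\log(1/|z|)$, volatility translates the density $y^{\gamma-1}$. For two nonrandom continuous volatility paths, the squared Hellinger distance $H^2$ between the jump intensities is therefore at most a constant times $1+\int_1^\infty y^{\gamma-3}dy$. If $\gamma<2$, the two Poisson laws have affinity $e^{-H^2/2}>0$ (Liese 1975), so no estimator can separate them consistently.

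\subsection{Root-$n$ inference for locally stable drivers}

In Design S, set $\se\equiv\varsigma_{\hat\tau}/\sqrt n$.

\begin{theorem}\label{th:stable}
Suppose that Assumptions~\ref{as:ito} and~\ref{as:stable} hold, and use Design S with any consistent $\hat\tau$, for example \eqref{eq:tau}. Then $\varsigma_{\hat\tau}\to\varsigma_\tau$ in probability, and
\[
\sqrt n\,\big(\widehat\F_n-\F\big)\xrightarrow{st}\varsigma_\tau\mathbb G\quad\text{in }\ell^\infty(\mathcal G).
\]
\end{theorem}

Both the error in $\hat\tau$ and the distance of the returns from a stable law may be of order $1/\log n$, or larger. They bias every $\hat\theta_B$ by much more than $n^{-1/2}$, but the bias is absorbed into $\hat\kappa_n$.

\subsection{Efficiency and the choice of the power index}

We now compare with a statistician who knows the driver. Let $Z$ be the zero-mean stable process with L\'evy measure \eqref{eq:levy}. As is customary for volatility functionals, the bound is stated path by path, so let $\theta$, $b$ and $S$ be nonrandom and Lipschitz. Fix $g\in\mathcal G$ with $\Sigma\equiv\varsigma_\tau^2\int_0^1\dot g_t^2dt>0$, and put $(l_t,v_t)^\top\equiv\mathcal I_\tau^{-1}(0,\dot g_t)^\top$. For $\gamma\in\R$, let $\E_{n,\gamma}$ and $\F_{n,\gamma}$ refer to the model with log volatility and drift
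\[
\theta_t+\gamma n^{-1/2}v_t\qquad\text{and}\qquad b_t+\gamma n^{1/2-1/\beta}\sigma_tl_t .
\]

\begin{theorem}\label{th:bound}
In this model, let $\mathcal L\ge0$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$. Every sequence of estimators $T_n$, which may use $\tau$, satisfies
\[
\sup_{A}\liminf_{n\to\infty}\max_{\gamma\in A}\E_{n,\gamma}\,\mathcal L\big(\sqrt n(T_n-\F_{n,\gamma}g)\big)\ge\E\,\mathcal L\big(N(0,\Sigma)\big),
\]
where $A$ ranges over the finite subsets of $\R$. Equality holds for $T_n=\widehat\F_ng$ of Design S.
\end{theorem}

When the driver is known, the level of volatility can be estimated as well.

\begin{corollary}\label{cor:known}
Let $Z$ be the zero-mean stable process with L\'evy measure \eqref{eq:levy}, where $\tau\in(1,2)\times(0,1)$ is known, and take $\hat\tau=\tau$. Theorems~\ref{th:stable} and~\ref{th:bound} remain true when $\widehat\F_ng$, $\F g$ and $\dot g_t$ are replaced by
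\[
\widetilde\F_n\,g(\cdot+\beta^{-1}\log n,\cdot),\qquad\int_0^1g(\theta_t,S_t)\,dt,\qquad\partial_vg(\theta_t,S_t).
\]
\end{corollary}

Up to a known scale factor, the driver of Chen et al.\ (2026) is the case $\varrho=1/2$, in which $\mathcal I_\tau$ is diagonal. For $p<\beta/2$, their $p$th power estimator of log volatility has asymptotic variance $\mathrm{Var}(|Z_1|^p)/(p\,\E|Z_1|^p)^2$ per return, and for larger $p$ its variance is infinite. The covariance of $|Z_1|^p$ with the scale score is $p\,\E|Z_1|^p$. By the Cauchy--Schwarz inequality, this variance is at least $\varsigma_\tau^2$. The inequality is strict because the score is bounded and $|y|^p$ is not. Hence no choice of $p$ is efficient.

\subsection{Confidence intervals and $M$-estimators}

\begin{corollary}\label{cor:ci}
Suppose that the conditions of Theorem~\ref{th:general} or of Theorem~\ref{th:stable} hold.

(i) For $g\in\mathcal G$, conditionally on the event $\{\int_0^1\dot g_t^2dt>0\}$ if it has positive probability,
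\[
\frac{\widehat\F_ng-\F g}{\se\,\{\widehat\F_n(\partial_vg)^2-(\widehat\F_n\partial_vg)^2\}^{1/2}}\xrightarrow{st}N(0,1).
\]

(ii) Let $m_\vartheta$, with $\vartheta$ in a compact Euclidean set, be twice continuously differentiable in $\vartheta$, and let $m_\vartheta$ and the entries of $\partial_\vartheta m_\vartheta$ and $\partial^2_\vartheta m_\vartheta$ belong to $\mathcal G$. Suppose that $\F m_\vartheta$ almost surely has a unique maximizer $\vartheta_0$, which is interior and has a nonsingular Hessian $H$. If $\hat\vartheta_n$ maximizes $\widehat\F_nm_\vartheta$, then
\[
\se^{-1}(\hat\vartheta_n-\vartheta_0)\xrightarrow{st}-H^{-1}\mathbb G\,\partial_\vartheta m_{\vartheta_0}.
\]
\end{corollary}

\begin{example}[Occupational correlation]
Take $S=X$. The occupational correlation between volatility and the price, studied by Chen et al.\ (2026), is unchanged when $\sigma$ is rescaled. It is a smooth function of $\F g$ for $g\in\{e^v,e^{2v},se^v,s,s^2\}$ whenever both occupational variances are positive. The delta method gives its limit distribution under either theorem. The same applies to the occupational coefficient of variation, skewness and kurtosis of volatility.
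\end{example}

\section{Concluding remarks}\label{sec:end}

Asymptotically exact inference on smooth functionals of relative volatility needs almost no information about the driver, and efficient inference needs only regular variation.

The results have four limits. They do not cover indicator functions, so they give no limit law for the occupation times and quantiles of Li, Todorov and Tauchen (2013). They exclude rough volatility. They hold for each fixed driver, and no uniformity over drivers is claimed. Finally, Design G may converge slowly and is not claimed to be rate optimal. We do not know whether one procedure can be valid under Assumption~\ref{as:general} and also efficient under Assumption~\ref{as:stable}.

\appendix
\section{Proofs}

\subsection{Localization and notation}

Deleting the jumps of $Z$ above a large constant changes its path with small probability and preserves Assumptions~\ref{as:general} and~\ref{as:stable}. We may therefore assume that $Z$ has bounded jumps and that $\Xi=(\theta,S,b)$ itself has the form in Assumption~\ref{as:ito}. By It\^o's formula, $e^\theta$ has that form too. So we may move $\E[Z_1]\sigma_t$ into $b_t$ and take $Z$ to be a martingale. Let $\sqrt c\,W$ be its continuous part and $\widetilde N$ its compensated jump measure.

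Constants are denoted by $K$. We write $\E_t$ for $\E[\,\cdot\mid\mathcal F_t]$ and abbreviate $\E_{t_{i-1}}$ to $\E_{i-1}$. Then $\E_t|\Xi_{t'}-\Xi_t|^2\le K(t'-t)$ for $t\le t'$. Put $\zeta_i\equiv\Delta_iZ$. The following notation lets us treat the two designs together.
\begin{itemize}
\item Design G: $x=a\in\R$, $\varphi(x;y)=\phi(e^ay)$, $w=1$, $b^*=0$, $I=n\E\psi(\zeta_1)$ and $V=n\E\phi(\zeta_1)^2$.
\item Design S: $x=(\tau',\ell,a)$, $\varphi(x;y)=\Psi_{\tau'}(\ell+e^ay/w)$, $b^*=b$ and $I=V=n$. Here $w=w_n$ satisfies $\bar\nu(w)\sim n$, and $\tau'$ lies in a small box around $\tau$.
\end{itemize}
In both designs,
\[
\tilde\zeta_i\equiv\frac{\Delta_iX-b^*_{t_{i-1}}/n}{\sigma_{t_{i-1}}},\qquad\mu(x)\equiv\frac nI\,\E\varphi(x;\zeta_1),\qquad\epsilon\equiv\frac{\sqrt V}{I}.
\]

\subsection{Two lemmas}

\begin{lemma}\label{le:orth}
Let $\chi_i=\chi_i^n$ be measurable with respect to $\mathcal F_{t_{i-1}}$ and the increments of $Z$ on $[t_{i-1},t_i]$. Suppose that $|\chi_i|\le\delta_n$ for constants $\delta_n\to0$, and that $\sum_i\E\chi_i^2\le K$. For a square-integrable martingale $M$, put $p_n(M)\equiv\sum_i\E|\E_{i-1}[\chi_i\Delta_iM]|$. If $c=0$ or $p_n(W)\to0$, then $p_n(M)\to0$ for every such $M$.
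\end{lemma}

\begin{proof}
The map $p_n$ is a seminorm, and $p_n(M)\le K(\E|M_1-M_0|^2)^{1/2}$ by the Cauchy--Schwarz inequality. It suffices to consider martingales with a dense linear span.

By martingale representation for L\'evy processes, $\chi_i-\E_{i-1}\chi_i$ is a stochastic integral over $(t_{i-1},t_i]$ with respect to $W$ and $\widetilde N$. So $p_n(M)=0$ if $M$ is orthogonal to all such integrals.

The integrals themselves are spanned by $M_t=H(L_{t\wedge t''}-L_{t\wedge t'})$. Here $H$ is bounded and $\mathcal F_{t'}$-measurable, and $L$ is either $W$ or $\widetilde N([0,\cdot]\times A)$ with $\nu(A)<\infty$. The intervals containing $t'$ and $t''$ contribute $O(\delta_n)$, and the others contribute at most $Kp_n(L)$. In the Poisson case, $p_n(L)\le\delta_n\sum_i\E|\Delta_iL|\le2\delta_n\nu(A)$.
\end{proof}

\begin{lemma}\label{le:basic}
Let $\varphi_\alpha$ be $\varphi$ or one of its partial derivatives in $x$. Let $x$ and the $\mathcal F_{t_{i-1}}$-measurable variables $x_i$ lie in a fixed compact set.

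(i) We have $V\to\infty$, $V\le K(I\wedge n)$ and $I^2\le KnV$. Moreover $|\varphi_\alpha|\le K$ and $n\E|\varphi_\alpha(x;\zeta_1)|^2\le KV$, and each derivative of $\mu$ of positive order is bounded.

(ii) The differences $d_i=\varphi_\alpha(x_i;\tilde\zeta_i)-\varphi_\alpha(x_i;\zeta_i)$ satisfy
\[
\E_{i-1}|d_i|\le K\sqrt V/n,\qquad\sum_i\E|\E_{i-1}d_i|=o(\sqrt V).
\]

(iii) For every square-integrable martingale $M$, $\sum_i\E|\E_{i-1}[\varphi_\alpha(x_i;\zeta_i)\Delta_iM]|=o(\sqrt V)$.

In Design S, the same holds with $q$ in place of $\Psi_{\tau'}$.
\end{lemma}

\begin{proof}[Proof for Design G]
With $\omega=1/(1+e\xi)$, differentiation gives
\[
\xi F'=F^2\omega,\qquad\xi F''/F'=(2F+1)\omega-2 .
\]
Hence $F$ is concave if $2F\le1+2e\xi$. This holds for $\xi\ge1/(2e)$ because $F\le1$, and otherwise because $F<1/\log(3e)<1/2$.

Put $\xi=n^{-1/2}+y^2$. Concavity and $F(0+)=0$ give $y^2F'(\xi)\le\phi(y)\le y^2F(\xi)/\xi$. Also $\psi(y)=2y^2F'(\xi)$. It follows that
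\begin{equation}\label{eq:key}
\psi(y)\le2\phi(y)\le2\sqrt n\,y^2,\qquad\phi(y)^2\le y^2F(\xi)^2/\xi\le\psi(y)/2+ey^2 .
\end{equation}
Next, $y\partial_y\log\psi$ is a polynomial in $F$, $\omega$ and $y^2/\xi$, all of which lie in $[0,1]$. The set of such polynomials is closed under $y\partial_y$. So $|(y\partial_y)^m\psi|\le K_m\psi$ for every $m$, and for all $a\in\R$,
\begin{equation}\label{eq:shift}
\phi(e^ay)\le e^{K|a|}\phi(y),\qquad\psi(e^ay)\le e^{K|a|}\psi(y).
\end{equation}
For $a$ in a compact set we obtain $|\varphi_\alpha|\le K\phi$ and $|\partial_y\varphi_\alpha|\le K\sqrt n|y|$. The derivatives of $\mu$ are bounded, and $\mu'\ge1/K$.

Let $\phi_\delta(y)=F(\delta+y^2)-F(\delta)$. By concavity, $\phi\ge\phi_\delta$ for large $n$. The measures $n\mathbb P(\zeta_1\in\cdot)$ converge vaguely to $\nu$ away from zero (Sato 1999, Corollary~8.9), so $\liminf V\ge\int\phi_\delta^2\,d\nu$. As $\delta\downarrow0$, this integral increases to $\int F(z^2)^2\nu(dz)$, which is infinite by \eqref{eq:test}. Since $n\E\zeta_1^2$ is constant, \eqref{eq:key} gives
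\begin{equation}\label{eq:mean}
V\le I/2+K,\qquad I\le2n\E\phi(\zeta_1)\le K\sqrt n .
\end{equation}
This proves (i).

We have $\E_{i-1}(\tilde\zeta_i-\zeta_i)^2\le K/n^2$. Therefore
\[
\E_{i-1}|d_i|\le K\sqrt n\,\E_{i-1}\big[(|\zeta_i|+|\tilde\zeta_i|)\,|\tilde\zeta_i-\zeta_i|\big]\le K/n,
\]
which gives (ii). Gaussian integration by parts yields
\[
n\big|\E[\varphi_\alpha(x;\zeta_1)W_{1/n}]\big|=\sqrt c\,\big|\E\partial_y\varphi_\alpha(x;\zeta_1)\big|\le K .
\]
So (iii) follows from Lemma~\ref{le:orth} applied to $\varphi_\alpha(x_i;\zeta_i)/\sqrt V$.
\end{proof}

\begin{proof}[Proof for Design S]
The density $f_\tau$ is positive and smooth in $(\tau,y)$. For $t>0$, its characteristic function is $\exp(-\lambda_\tau t^\beta)$ with $\mathrm{Re}\,\lambda_\tau>0$. For $y>0$, rotating the contour in the inversion formula gives
\[
f_\tau(y)=\frac1{\pi y}\,\mathrm{Re}\int e^{-it}\exp(-\lambda_\tau t^\beta y^{-\beta})\,dt
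\]
along a ray slightly below the positive axis. The real part is a smooth function of $(\tau,y^{-\beta})$ up to $y^{-\beta}=0$, where it vanishes. Thus $f_\tau(y)=y^{-1-\beta}H(\tau,y^{-\beta})$ with $H$ smooth, and $H(\tau,0)=\beta\varrho>0$ by the usual tail asymptotics (Zolotarev 1986). The left tail is analogous. Consequently
\[
|\partial_\tau^\alpha\partial_y^m\Psi_\tau(y)|\le K(1+|y|)^{-m},
\]
locally uniformly in $\tau$, and $q$ obeys the same bounds. Hence $|\partial_y^m\varphi_\alpha|\le Kw^{-m}$. This gives (i), and Lemma~\ref{le:orth} gives (iii).

By Karamata's theorem, $nw\to\infty$ and
\begin{equation}\label{eq:karamata}
\int_{|z|\le w}z^2\nu(dz)\le Knw^2,\qquad\int_{|z|>w}|z|^p\nu(dz)\le Knw^p\quad(0\le p<\beta).
\end{equation}
Write
\[
\tilde\zeta_i=\zeta_i+R_i+R_i',\qquad R_i=\int_{t_{i-1}}^{t_i}H_{t-}\,dZ_t,\qquad H_t=\frac{\sigma_t}{\sigma_{t_{i-1}}}-1 .
\]
The drift term satisfies $\E_{i-1}|R_i'|/w\le Kn^{-3/2}/w=o(n^{-1/2})$, so it is negligible in (ii).

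Fix $p\in(1,\beta)$ and split the jumps of $Z$ at size $w$. Apply the It\^o isometry to the small jumps. Apply the Burkholder--Davis--Gundy inequality and $(\sum z_l^2)^{p/2}\le\sum|z_l|^p$ to the large ones. With $\E_{i-1}H_t^2\le K/n$ and \eqref{eq:karamata}, we get
\begin{equation}\label{eq:R}
\E_{i-1}|R_i/w|^p\le Kn^{-p/2}.
\end{equation}
This proves the first bound in (ii).

Let $\rho(y)=\partial_y\varphi_\alpha(x_i;y)$. The error in replacing $\varphi_\alpha(x_i;\zeta_i+R_i)-\varphi_\alpha(x_i;\zeta_i)$ by $\rho(\zeta_i)R_i$ is at most $K|R_i/w|^p$. By \eqref{eq:R}, these errors add up to $O(n^{1-p/2})=o(\sqrt n)$ in mean. Computing the predictable covariation of $R_i$ with the martingale $\E_t\rho(\zeta_i)$ gives
\[
\E_{i-1}[\rho(\zeta_i)R_i]=\E_{i-1}\int_{t_{i-1}}^{t_i}H_t\varpi_t\,dt,\qquad
\varpi_t\equiv\int z\,\E_t[\rho(\zeta_i+z)-\rho(\zeta_i)]\,\nu(dz).
\]
By \eqref{eq:karamata}, $|\varpi_t|\le Kn$. Let $U^\theta$ be the martingale part of $\theta$. Then $H_t$ differs from $U^\theta_t-U^\theta_{t_{i-1}}$ by a term whose conditional mean absolute value is $O(1/n)$. Since $\varpi_t$ is $\mathcal F_t$-measurable,
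\[
\E_{i-1}[\rho(\zeta_i)R_i]=\E_{i-1}\Big[\Delta_iU^\theta\int_{t_{i-1}}^{t_i}\varpi_t\,dt\Big]+O(1/n).
\]
Lemma~\ref{le:orth}, applied to $\chi_i=n^{-1/2}\int_{t_{i-1}}^{t_i}\varpi_t\,dt$, completes (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{th:spot}}

\noindent\emph{Step 1: the block size.} In Design G, Lemma~\ref{le:basic} and Doob's inequality show that for fixed $a$, uniformly in $l\le n$,
\begin{equation}\label{eq:lln}
\sum_{i\le l}\psi(e^a\tilde\zeta_i)=\frac lnI\mu'(a)+O_p(\sqrt V),\qquad
\sum_{i\le l}\phi(e^a\tilde\zeta_i)^2=l\,\E\phi(e^a\zeta_1)^2+O_p(\sqrt V).
\end{equation}
By \eqref{eq:shift}, the ratios $\widehat I/I$ and $\widehat V/V$ lie between two positive constants with probability tending to one. So $k$ then equals one of finitely many nonrandom sequences. The leading terms below do not depend on $k$, so it suffices to treat each sequence separately.

In both designs we thus take $k$ nonrandom, with $h\equiv k/n\asymp V^{2/5}/I$. Lemma~\ref{le:basic}(i) gives
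\begin{equation}\label{eq:rates}
k\to\infty,\qquad h\asymp\epsilon V^{-1/10},\qquad hV^{3/5}\le K,\qquad\epsilon^2\le KhV^{-2/5}.
\end{equation}

\noindent\emph{Step 2: the block errors.} Let $T_j=2(j-1)h$. For $i\in B_j$ put $\eta_i=(\eta_i^\theta,\eta_i^S,\eta_i^b)\equiv\Xi_{t_{i-1}}-\Xi_{T_j}$. Let $x\oplus\eta_i$ be obtained from $x$ by adding $\eta_i^\theta$ to $a$ and, in Design S, adding $e^a\eta_i^b/(nw\sigma_{T_j})$ to $\ell$. For $B\in\{B_j,B_j',B_j''\}$, write
\[
\frac nI\av_B\varphi(x\oplus\eta_i;\tilde\zeta_i)=\mu(x)+G_B(x),\qquad G_B=P_B+N_B+D_B,
\]
where
\[
P_B(x)=\av_B[\mu(x\oplus\eta_i)-\mu(x)],\qquad N_B(x)=\frac nI\av_B\chi_i(x),\qquad D_B(x)=\frac nI\av_Bd_i(x).
\]
Here $\chi_i(x)=\varphi(x\oplus\eta_i;\zeta_i)-\E_{i-1}\varphi(x\oplus\eta_i;\zeta_i)$ and $d_i(x)=\varphi(x\oplus\eta_i;\tilde\zeta_i)-\varphi(x\oplus\eta_i;\zeta_i)$.

Substitute $a=\theta_{T_j}+\log w-v$ and, in Design S, shift $\ell$ by $e^ab_{T_j}/(nw\sigma_{T_j})=o(1)$. The estimating equations \eqref{eq:G} and \eqref{eq:S} become
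\begin{equation}\label{eq:equation}
\mu(x)+G_B(x)=\hat\lambda .
\end{equation}
In Design G, $\hat\lambda=\sum_i\phi(\Delta_iX)/I$. In Design S, $\hat\lambda=0$ and $\tau'=\hat\tau$.

Let $x$ range over a compact box $\mathcal X$, and let $\|\cdot\|$ be the norm of $C^2(\mathcal X)$. We pass from fixed $x$ to suprema by the Sobolev inequality
\begin{equation}\label{eq:sobolev}
\sup_{\mathcal X}|H|\le K\sum_{|\alpha|\le4}\int_{\mathcal X}|\partial^\alpha H|\,dx .
\end{equation}
All bounds of Lemma~\ref{le:basic} apply to the $x$-derivatives of $\chi_i$ and $d_i$. We claim that
\begin{equation}\label{eq:moments}
\E\|P_B\|^2+\E\|P_B\|^3+\E\|N_B\|^3\le Kh,\qquad\E\|N_B\|^2\le K\epsilon^2/h,\qquad\E\|D_B\|^2=o(h).
\end{equation}
For $P_B$, use $\|P_B\|\le K\av_B|\eta_i|$ and the boundedness of $\eta_i$. For $N_B$, the variance bound is immediate, and Rosenthal's inequality with \eqref{eq:rates} gives
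\[
\E\|N_B\|^3\le K(hI)^{-3}\{(hV)^{3/2}+hV\}\le Kh .
\]
For $D_B$, the sum of conditional means is at most $K\epsilon$. The martingale part has second moment at most $K(hI)^{-2}h\sqrt V\le KhV^{-3/10}$. This proves \eqref{eq:moments}.

Append the components $\av_B\eta_i^S$ to $G_B$ and $P_B$, and call the results $\mathbf G_B$ and $\mathbf P_B$. They obey the same bounds. As there are $O(1/h)$ blocks,
\begin{equation}\label{eq:few}
\sum_B\big(\|\mathbf G_B\|^2\wedge\|\mathbf G_B\|^3\big)=O_p(1).
\end{equation}
Hence, for every $\delta>0$, only $O_p(1)$ blocks have $\|\mathbf G_B\|>\delta$. By Doob's inequality, only $O_p(1)$ blocks have $\max_{i\in B}|\eta_i|>\delta$.

\medskip\noindent\emph{Step 3: the common shift.} Let $\dot\mu$ be the Jacobian of $\mu$ in $a$ (Design G) or in $(\ell,a)$ (Design S). We find a solution $\hat x$ of $\mu(\hat x)=\hat\lambda$ at which $\dot\mu^{-1}$ is bounded. Statements in this step hold with probability tending to one.

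In Design G, Lemma~\ref{le:basic} gives
\begin{equation}\label{eq:lambda}
\hat\lambda=\frac1n\sum_i\mu(\theta_{t_{i-1}})+O_p(\epsilon).
\end{equation}
Since $\theta$ is bounded and $\mu'\ge1/K$ on compact sets, $\hat x$ exists in a fixed compact interval. We take $\mathcal X$ to contain this interval in its interior.

In Design S, $\zeta_1/w$ converges in law to $f_\tau$, by \eqref{eq:karamata} and the convergence criterion for infinitely divisible laws (Sato 1999, Theorem~8.7). So $\mu$ and its derivatives converge uniformly on $\mathcal X$ to those of $\int\Psi_{\tau'}(\ell+e^ay)f_\tau(y)\,dy$. At $x^*\equiv(\tau,0,0)$ the limit vanishes, and integration by parts shows that its Jacobian is $\mathcal I_\tau$. This matrix is positive definite, because a nonzero affine function times $f_\tau$ cannot be constant. By the inverse function theorem there is a solution $\hat x=(\hat\tau,\hat\ell,\hat a)$, and $\hat x\to x^*$ in probability.

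Let $\hat a$ be the last coordinate of $\hat x$ in either design, and set $\hat\kappa_n\equiv\log w-\hat a$. If $\|G_B\|$ is below a small constant, then \eqref{eq:equation} has a solution $\hat x_B$ with $|\hat x_B-\hat x|\le K\|G_B\|$, which is the only solution in a fixed neighborhood of $\hat x$.

In Design G this solution is the estimator, by monotonicity. In Design S, apply Step~2 to $q$. The pilot equation is monotone in $v$, and $\int q(e^ay)f_\tau(y)\,dy$ is strictly increasing in $a$. So for every $\delta>0$ we have $|\tilde\theta_B-\theta_{T_j}-\log w|\le\delta$ outside $O_p(1)$ blocks. For small $\delta$, the root nearest to the pilot is then $\hat x_B$.

Call $j$ \emph{good} if these smallness conditions, with $\mathbf G_B$ in place of $G_B$, hold for all three of its blocks. Only $O_p(1)$ indices are not good. For good $j$,
\begin{equation}\label{eq:root}
\hat\theta_B-\hat\kappa_n=\theta_{T_j}+(\hat a-\hat a_B),\qquad|\hat a-\hat a_B|\le K\|G_B\| .
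\end{equation}
The median of the estimates is therefore within $K$ of $\hat\kappa_n$. The final projection does not affect good blocks, and on all other blocks it ensures
\begin{equation}\label{eq:clip}
|\hat\theta_B-\hat\kappa_n|\le\log\log V+K .
\end{equation}
Theorem~\ref{th:spot} follows from \eqref{eq:root} and the end of Step~2. \qed

\subsection{A uniform linear expansion}

Write $Y_t\equiv(\theta_t,S_t)$, and let $\hat\rho^\top$ be the last row of $\dot\mu(\hat x)^{-1}$. Define
\[
\mathbb W_n(f,x)\equiv V^{-1/2}\sum_{i=1}^nf(Y_{t_{i-1}})\{\varphi(x;\zeta_i)-\E\varphi(x;\zeta_1)\}.
\]

\begin{lemma}\label{le:exp}
For every $C_0$, uniformly over $g\in\mathcal G$,
\[
\widetilde\F_n\,g(\cdot-\hat\kappa_n,\cdot)=\int_0^1g(Y_t)\,dt+\epsilon\,\hat\rho^\top\mathbb W_n(\partial_vg,\hat x)+o_p(\epsilon).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: uniformity.} Let $f$ be a first or second derivative of some $g\in\mathcal G$. Multiply $f$ by a fixed cutoff function and expand it in a Fourier series. On a cube containing the range of $Y$, this gives
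\begin{equation}\label{eq:fourier}
f=\sum_{m\in\mathbb Z^{d+1}}f_m\mathsf e_m,\qquad|f_m|\le K(1+|m|)^{-d-2},\qquad|\mathsf e_m|\le1 .
\end{equation}
The bound on $f_m$ is summable and does not depend on $g$.

Consider a sum that is linear in $f$ and smooth in $x$. Suppose that, for $f=\mathsf e_m$, the sum and its $x$-derivatives have mean absolute value $O(\epsilon)$ uniformly in $(m,x)$, and $o(\epsilon)$ for each fixed $(m,x)$. By \eqref{eq:sobolev}, \eqref{eq:fourier} and dominated convergence, its supremum over $g$ and $x$ is $o_p(\epsilon)$. We may therefore work with fixed $x$ and bounded predictable weights, and evaluate at $\hat x$ afterwards.

\medskip\noindent\emph{Step 2: the jackknife.} For good $j$, Taylor's formula in \eqref{eq:equation} gives
\[
\hat x-\hat x_B=u+\dot\mu^{-1}\big(\tfrac12\ddot\mu[u,u]-\dot G_Bu\big)+O(\|G_B\|^3),\qquad u\equiv\dot\mu^{-1}G_B .
\]
All functions are evaluated at $\hat x$, and the coordinate $\tau'$ is held fixed. Together with \eqref{eq:root}, this yields
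\begin{align*}
g(\hat\theta_B-\hat\kappa_n,S_B)={}&g(Y_{T_j})+\partial_vg(Y_{T_j})\,\hat\rho^\top G_B(\hat x)+\partial_sg(Y_{T_j})^\top\av_B\eta_i^S\\
&+Q_j(\mathbf G_B,\mathbf G_B)+O(\|\mathbf G_B\|^3).
\end{align*}
Here $Q_j$ is a symmetric bilinear form in the value and the gradient of its arguments at $\hat x$. Each of its coefficients is a finite sum of first or second derivatives of $g$ at $Y_{T_j}$, multiplied by bounded variables that do not depend on $j$ or $B$.

By \eqref{eq:few}, the cubic remainders contribute $O_p(h)$ to $\widetilde\F_n$. So do the polynomial terms of the indices that are not good. By \eqref{eq:clip}, the actual summands of those indices contribute $O_p(h\log^KV)$. All these terms are $o_p(\epsilon)$ by \eqref{eq:rates}. So is the effect of replacing $1/J$ by $2h$.

Since $\mathbf G_{B_j}=(\mathbf G_{B_j'}+\mathbf G_{B_j''})/2$, the jackknife keeps the constant and linear terms of $B_j$. It turns the three quadratic terms into the single cross term $Q_j(\mathbf G_{B_j'},\mathbf G_{B_j''})$.

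\medskip\noindent\emph{Step 3: the cross term.} Let $G'=P'+N'+D'$ be a component of $\mathbf G_{B_j'}(x)$ or of one of its derivatives, and define $G''$ likewise for $B_j''$. We show that
\[
h\,\E\Big|\sum_j\omega_jG'G''\Big|=o(\epsilon)
\]
for $\mathcal F_{T_j}$-measurable weights $|\omega_j|\le1$. The bounds below are also $O(\epsilon)$ uniformly in $x$.

By \eqref{eq:moments}, a product containing $D'$ or $D''$ has mean absolute value $o(\sqrt h)(\sqrt h+\epsilon/\sqrt h)=o(\epsilon)$. The remaining product $\Pi_j=(P'+N')(P''+N'')$ satisfies $\E|\Pi_j|^{3/2}\le Kh$. Burkholder's inequality gives
\[
\E\Big|\sum_j\omega_j(\Pi_j-\E_{T_j}\Pi_j)\Big|^{3/2}\le K\sum_j\E|\Pi_j|^{3/2}\le K ,
\]
so the centered part contributes $O(h)$.

In the conditional mean, $\E_{T_j}[(P'+N')N'']=0$ and $\E|P'P''|\le Kh$. Only $\E_{T_j}[N'P'']$ is left. Now $P''$ is a linear function of $\av_{B_j''}\eta_i$ with bounded $\mathcal F_{T_j}$-measurable coefficients, plus $O(\av_{B_j''}|\eta_i|^2)$. By Young's inequality,
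\[
\E[|N'||\eta_i|^2]\le\E|N'|^3+\E|\eta_i|^3\le Kh .
\]
For $i\in B_j''$, the martingale property gives
\[
\E_{T_j}[N'\eta_i]=\frac1{hI}\sum_{l\in B_j'}\E_{T_j}[\chi_l\Delta_lU]+O(h\,\E_{T_j}|N'|),
\]
where $\chi_l$ denotes the relevant component or derivative of $\chi_l(x)$. Multiply by $h$ and sum over $j$. By Lemma~\ref{le:basic}(iii), the result is $o(\sqrt V/I)+O(h)=o(\epsilon)$ in mean absolute value.

\medskip\noindent\emph{Step 4: the linear term.} The definition of $\hat\rho$ gives
\[
\hat\rho^\top P_{B_j}(\hat x)=\av_{B_j}\eta_i^\theta+O(\av_{B_j}|\eta_i|^2).
\]
So the constant term and the terms in $\mathbf P_{B_j}$ add up to $n^{-1}\sum_{i\le n}g(Y_{t_{i-1}})+O_p(h)$. This Riemann sum differs from $\int_0^1g(Y_t)\,dt$ by
\[
\sum_i\nabla g(Y_{t_{i-1}})^\top\int_{t_{i-1}}^{t_i}(Y_t-Y_{t_{i-1}})\,dt+O_p(1/n).
\]
The summands have conditional means $O(n^{-2})$ and variances $O(n^{-3})$. By \eqref{eq:fourier}, the difference is $O_p(1/n)=o_p(\epsilon)$ uniformly in $g$.

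With $f=\partial_vg$, the terms in $D_{B_j}$ give $I^{-1}\sum_j\sum_{i\in B_j}f(Y_{T_j})d_i(x)$. By Lemma~\ref{le:basic}(ii), the conditional means add up to $o(\epsilon)$, and the martingale part is $O(V^{1/4}/I)=o(\epsilon)$ in $L^2$.

The terms in $N_{B_j}$ give $I^{-1}\sum_j\sum_{i\in B_j}f(Y_{T_j})\chi_i(x)$. For $f=\mathsf e_m$, its difference from $\epsilon\,\mathbb W_n(f,x)$ is a sum of martingale differences. Its second moment is at most $K\epsilon^2\min\{1,(1+|m|)^2h\}$. Step~1 completes the proof.
\end{proof}

\subsection{Proofs of Theorems~\ref{th:general} and~\ref{th:stable}}

Apply Lemma~\ref{le:exp} to $g(v,s)=v$. Because the jackknife weights sum to one,
\[
\hat m_n-\hat\kappa_n=\bar\theta+\epsilon\,\hat\rho^\top\mathbb W_n(1,\hat x)+o_p(\epsilon).
\]
By Lemma~\ref{le:basic}(i) and \eqref{eq:sobolev}, $\E\|\mathbb W_n(\mathsf e_m,\cdot)\|\le K$. So $\mathbb W_n(f,\hat x)=O_p(1)$ uniformly over the functions $f$ in \eqref{eq:fourier}. Apply the lemma again, with a larger $C_0$, to $g$ shifted by $\hat m_n-\hat\kappa_n$, and expand the shift around $\bar\theta$. Uniformly over $\mathcal G$,
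\begin{equation}\label{eq:linear}
\widehat\F_ng-\F g=\epsilon\,\hat\rho^\top\mathbb W_n(f^g,\hat x)+o_p(\epsilon),\qquad f^g(v,s)\equiv\partial_vg(v-\bar\theta,s)-\F\,\partial_vg .
\end{equation}

It suffices to show that every subsequence has a further subsequence with the stated limit. By the Arzel\`a--Ascoli theorem, we may assume that
\[
\mathrm{Cov}\big(\varphi(x;\zeta_1),\varphi(x';\zeta_1)\big)\,n/V\to\Gamma(x,x')
\]
uniformly. In Design G, we may also assume that $\mu-\mu(0)$ converges in $C^1$ on compact sets to a strictly increasing function $\mu^*$. By \eqref{eq:lambda}, $\hat x$ then converges in probability to the $\mathcal F$-measurable solution $x^*$ of $\mu^*(x^*)=\int_0^1\mu^*(\theta_t)\,dt$. In both designs, therefore, $(\hat x,\hat\rho)$ converges in probability to some $(x^*,\rho^*)$. Put $s^2\equiv\rho^{*\top}\Gamma(x^*,x^*)\rho^*$.

We use the following case of Theorem~IX.7.28 of Jacod and Shiryaev (2003). Let $\xi_i^n$ be martingale differences bounded by constants that tend to zero. Suppose that, for each $t$ and in probability, $\sum_{t_i\le t}\E_{i-1}[\xi_i^n\xi_i^{n\top}]$ converges to $C_t$ for a continuous process $C$, and $\sum_{t_i\le t}\E_{i-1}[\xi_i^n\Delta_iM]$ converges to zero for every bounded martingale $M$. Then $\sum_i\xi_i^n$ converges stably to a limit that is $N(0,C_1)$ given $\mathcal F$.

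The summands of $\mathbb W_n(\mathsf e_m,x)$ are bounded by $K/\sqrt V$, and Lemma~\ref{le:basic}(iii) is the orthogonality condition. So finitely many variables $\mathbb W_n(f,x)$, with $f$ a sine or cosine, converge jointly and stably. The limit is conditionally Gaussian, and the covariance between the entries $(f,x)$ and $(\tilde f,x')$ is $\Gamma(x,x')\int_0^1f(Y_t)\tilde f(Y_t)\,dt$.

The bound $\E\|\mathbb W_n(\mathsf e_m,\cdot)\|\le K$ gives tightness in $x$. It also makes the tail of the series \eqref{eq:fourier} uniformly small. The Fourier coefficients of $f^g$ are $\mathcal F$-measurable and obey the bound in \eqref{eq:fourier}. Evaluating at $\hat x$ in \eqref{eq:linear}, we conclude that
\[
\epsilon^{-1}(\widehat\F_n-\F)\xrightarrow{st}s\,\mathbb G\quad\text{in }\ell^\infty(\mathcal G).
\]

\medskip\noindent\emph{Design S.} Here $\epsilon=n^{-1/2}$, $\Gamma(x^*,x^*)=\mathcal I_\tau$, and $\rho^{*\top}$ is the last row of $\mathcal I_\tau^{-1}$. Thus $s=\varsigma_\tau$, which is continuous in $\tau$.

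It remains to check \eqref{eq:tau}. By \eqref{eq:R}, $\Delta_iX/(w\sigma_{t_{i-1}})-\zeta_i/w\to0$ in $L^1$, uniformly in $i$. By \eqref{eq:karamata}, $\zeta_i/w$ is bounded in $L^p$ for some $p>1$. The weak law of large numbers gives
\[
\frac1{nw}\sum_i|\Delta_iX|\to\int_0^1\sigma_t\,dt\int|y|f_\tau(y)\,dy,\qquad\frac1n\sum_i\mathbf 1_{\{\Delta_iX>0\}}\to\int_0^\infty f_\tau
\]
in probability. Two-period returns are half as many, and their scale is asymptotically $2^{1/\beta}w$. Finally,
\[
\int_0^\infty f_\tau=\frac12+\frac1{\pi\beta}\arctan\big((2\varrho-1)\tan(\pi\beta/2)\big)
\]
(Zolotarev 1986), which is strictly monotone in $\varrho$. So \eqref{eq:tau} is consistent, and Theorem~\ref{th:stable} is proved.

\medskip\noindent\emph{Design G.} By \eqref{eq:mean} and \eqref{eq:shift}, $n(\E\phi(e^a\zeta_1))^2\le K=o(V)$. Hence $\Gamma(a,a)=\lim n\E\phi(e^a\zeta_1)^2/V$, which is bounded away from zero on compact sets. Since $\epsilon\le KV^{-1/2}\to0$, it remains to show that $\se/\epsilon\to s$ in probability.

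By \eqref{eq:lln} and $hV\le KhI\le KV^{2/5}$, the largest block sum of $\phi(\tilde\zeta_i)^2$ or $\psi(\tilde\zeta_i)$ is $O_p(\sqrt V)$. Fix $\delta>0$. By \eqref{eq:shift} and \eqref{eq:clip}, the $O_p(1)$ exceptional blocks of Theorem~\ref{th:spot} contribute $O_p(\sqrt V\log^KV)=o_p(V)$ to either sum in $\se$.

On the other blocks, $e^{-\hat\theta_B}\Delta_iX=e^{a_i}\tilde\zeta_i$ with $|a_i-\hat a|\le\delta$. By \eqref{eq:shift}, replacing $a_i$ by $x^*$ changes each term by a factor within $e^{\pm K\delta}$, with probability tending to one. The same inequality extends the laws of large numbers in \eqref{eq:lln} from fixed $a$ to the random point $x^*$. Letting $\delta\to0$, we obtain
\[
\frac1V\sum\phi(e^{-\hat\theta_{B_j}}\Delta_iX)^2\to\Gamma(x^*,x^*),\qquad\frac1I\sum\psi(e^{-\hat\theta_{B_j}}\Delta_iX)\to\frac1{\rho^*}
\]
in probability. This proves Theorem~\ref{th:general}. \qed

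\subsection{Proofs of Theorem~\ref{th:bound} and the corollaries}

\begin{proof}[Proof of Theorem~\ref{th:bound}]
For $\gamma=0$ the returns are independent, and
\[
\Delta_iX=\int_{t_{i-1}}^{t_i}b_t\,dt+\Big(\int_{t_{i-1}}^{t_i}\sigma_t^\beta\,dt\Big)^{1/\beta}Z_i^*,
\]
where the $Z_i^*$ have density $f_\tau$. The perturbation changes the standardized location and the log scale of the $i$th return by $\gamma n^{-1/2}\{(l_{t_i},v_{t_i})+o(1)\}$, uniformly in $i$. The derivatives of the log density in these two parameters are bounded. So the log likelihood ratio is
\[
\gamma\Lambda_n-\tfrac12\gamma^2\Sigma+o_p(1),\qquad\Lambda_n\equiv n^{-1/2}\sum_i(l_{t_i},v_{t_i})\Psi_\tau(Z_i^*),
\]
and $\Lambda_n$ converges in law to $N(0,\Sigma)$. Moreover,
\[
\sqrt n(\F_{n,\gamma}g-\F g)\to\gamma\int_0^1\dot g_tv_t\,dt=\gamma\Sigma .
\]
The experiment is thus locally asymptotically normal with information $\Sigma$, and the target has derivative $\Sigma$. The local asymptotic minimax theorem (van der Vaart and Wellner 1996, Theorem~3.11.5) gives the inequality, with variance $\Sigma^2/\Sigma=\Sigma$.

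In \eqref{eq:linear} we may replace $(\hat x,\hat\rho)$ by its limit. We may also replace the centered variable $\Psi_\tau(\zeta_i/w)-\E\Psi_\tau(\zeta_i/w)$ by $\Psi_\tau(Z_i^*)$, since the differences are independent and centered, and tend to zero in $L^2$ uniformly in $i$. Hence $\sqrt n(\widehat\F_ng-\F g)=\Lambda_n+o_p(1)$. By Le Cam's third lemma, $\sqrt n(\widehat\F_ng-\F_{n,\gamma}g)$ converges to $N(0,\Sigma)$ under every $\gamma$. This gives equality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:known}]
Take $w=n^{-1/\beta}$. Let $m_0$ be the mean at time one of the driver after its large jumps are deleted. Outside an event of probability $O(1/n)$, $\zeta_1+m_0/n$ equals the original increment, which after division by $w$ has density $f_\tau$. Hence $\mu(\tau,m_0/(nw),0)=O(1/n)$, and so $\hat\kappa_n=-\beta^{-1}\log n+O(1/n)$. Lemma~\ref{le:exp} now gives \eqref{eq:linear} for the uncentered quantities, with $f^g=\partial_vg$. The remaining arguments are unchanged.
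\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ci}]
Theorem~\ref{th:spot}, the bound \eqref{eq:clip} and $\hat m_n-\hat\kappa_n\to\bar\theta$ show that $\widehat\F_nf\to\F f$ in probability for every continuous $f$ of at most exponential growth. This gives (i).

For (ii), uniform convergence of the criterion gives $\hat\vartheta_n\to\vartheta_0$ in probability. The first-order conditions then read
\[
0=(\widehat\F_n-\F)\partial_\vartheta m_{\hat\vartheta_n}+(H+o_p(1))(\hat\vartheta_n-\vartheta_0).
\]
The process $\vartheta\mapsto\se^{-1}(\widehat\F_n-\F)\partial_\vartheta m_\vartheta$ converges stably, and its gradient is uniformly $O_p(1)$. Its value at $\hat\vartheta_n$ therefore converges stably to $\mathbb G\,\partial_\vartheta m_{\vartheta_0}$.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

A\"it-Sahalia, Y. and Jacod, J. (2007). Volatility estimators for discretely sampled L\'evy processes. \emph{Ann. Statist.} 35, 355--392.

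Barndorff-Nielsen, O. E., Pakkanen, M. S. and Schmiegel, J. (2014). Assessing relative volatility/intermittency/energy dissipation. \emph{Electron. J. Stat.} 8, 1996--2021.

Chen, D., Li, J., Xie, T. and Yan, C. (2026). Glivenko--Cantelli theorems for integrated volatility functionals in pure-jump semimartingales with an application to cryptocurrency markets. arXiv:2609.07301.

Cl\'ement, E., Delattre, S. and Gloter, A. (2013). An infinite dimensional convolution theorem with applications to the efficient estimation of the integrated volatility. \emph{Stochastic Process. Appl.} 123, 2500--2521.

Cl\'ement, E. and Gloter, A. (2020). Joint estimation for SDE driven by locally stable L\'evy processes. \emph{Electron. J. Stat.} 14, 2922--2956.

Jacod, J. and Protter, P. (2012). \emph{Discretization of Processes}. Springer.

Jacod, J. and Rosenbaum, M. (2013). Quarticity and other functionals of volatility: efficient estimation. \emph{Ann. Statist.} 41, 1462--1484.

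Jacod, J. and Shiryaev, A. N. (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.

Kulyk, O. M. and Masuda, H. (2026). LAD estimation of locally stable SDE. arXiv:2603.28564.

Li, J., Liu, Y. and Xiu, D. (2019). Efficient estimation of integrated volatility functionals via multiscale jackknife. \emph{Ann. Statist.} 47, 156--176.

Li, J., Todorov, V. and Tauchen, G. (2013). Volatility occupation times. \emph{Ann. Statist.} 41, 1865--1891.

Li, J. and Xiu, D. (2016). Generalized method of integrated moments for high-frequency data. \emph{Econometrica} 84, 1613--1633.

Liese, F. (1975). Eine informationstheoretische Bedingung f\"ur die \"Aquivalenz unbegrenzt teilbarer Punktprozesse. \emph{Math. Nachr.} 70, 183--196.

Masuda, H. (2019). Non-Gaussian quasi-likelihood estimation of SDE driven by locally stable L\'evy process. \emph{Stochastic Process. Appl.} 129, 1013--1059.

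Renault, E., Sarisoy, C. and Werker, B. J. M. (2017). Efficient estimation of integrated volatility and related processes. \emph{Econometric Theory} 33, 439--478.

Sato, K. (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.

Stein, C. (1956). Efficient nonparametric testing and estimation. \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.} 1, 187--195.

Todorov, V. (2015). Jump activity estimation for pure-jump semimartingales via self-normalized statistics. \emph{Ann. Statist.} 43, 1831--1864.

Todorov, V. and Tauchen, G. (2011). Limit theorems for power variations of pure-jump processes with application to activity estimation. \emph{Ann. Appl. Probab.} 21, 546--588.

Todorov, V. and Tauchen, G. (2012). Realized Laplace transforms for pure-jump semimartingales. \emph{Ann. Statist.} 40, 1233--1262.

Tsilevich, N., Vershik, A. and Yor, M. (2001). An infinite-dimensional analogue of the Lebesgue measure and distinguished properties of the gamma process. \emph{J. Funct. Anal.} 185, 274--296.

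van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

von Renesse, M.-K., Yor, M. and Zambotti, L. (2008). Quasi-invariance properties of a class of subordinators. \emph{Stochastic Process. Appl.} 118, 2038--2057.

Yan, C., Chen, D. and Li, J. (2026). Nonparametric inference for spot volatility in pure-jump semimartingales. arXiv:2601.18371.

Zolotarev, V. M. (1986). \emph{One-Dimensional Stable Distributions}. American Mathematical Society.
\endgroup

\end{document}
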